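# Redrawing at Every Step Is the Best Schedule for Posterior Sampling with Gaussian Process Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling in reinforcement learning normally keeps one sample for a whole episode, in order to explore deeply. We ask whether this is right when all that is known is that the optimal action-value function is a Gaussian process (GP). In the worst case it is not. Suppose the sample is redrawn at step $h$ with probability $\alpha_h$, and let $\rho=\alpha_2\cdots\alpha_H$. For kernels with polylogarithmic information gain, the worst-case Bayesian regret over $K$ episodes is $K\min\{1,(\rho K)^{-1/H}\}$, up to logarithms and a factor $H$. Redrawing at every step therefore gives $\tilde O(HK^{1-1/H})$ with no assumption on the transitions, while always skipping one of the redraws can give nearly linear regret. Already at horizon two, every agent that follows one value function per episode can have regret $\tilde\Omega(K)$ on a problem where redrawing gives $\tilde O(\sqrt K)$.

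## 1 Introduction

Posterior sampling explores by acting greedily on a random draw from the agent's beliefs. In episodic reinforcement learning (RL) the draw is kept until the episode ends. The reason is well known: an agent that redraws at every step follows a plan of posterior probability $p$ for $H$ steps with probability only $p^H$.

Fan, Chen and Wang (2018) carry this rule over to the model-free setting. Their algorithm GPPSTD places a GP prior directly on action values. It conditions each sampled value on earlier ones so that the policy stays fixed within an episode. But a prior on values says little about how information is spread over the environment, and the usual justification for keeping the sample relies on such structure.

How often, then, should a GP value sample be redrawn? We determine the worst-case regret of every redraw schedule. Our contributions are as follows.

- We bound the regret of exact posterior sampling under the GP hypothesis alone (Theorem 1). Transitions may be unknown, stochastic and correlated with the values. No Bellman completeness, optimism or simulator is used.
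- We prove a lower bound with the same dependence on $K$ and on the schedule, for known deterministic transitions (Theorem 2). It also covers adaptive redraw rules.
- We show that no change of estimator or sampling distribution rescues the rule of one value function per episode (Theorem 3).

## 2 Related Work

Episodic posterior sampling goes back to Strens (2000) and was analyzed by Osband et al. (2013). Goo and Hong (2026) show that it attains minimax rates in tabular and linear mixture MDPs. Chowdhury and Gopalan (2019) and Flynn et al. (2026) treat GP priors on the model. Chain examples against per-step sampling appear in Guez et al. (2014) and Russo et al. (2018), and the factor $p^H$ in our lower bound is the effect they describe. Xu et al. (2024) redraw at random times, with small probability, to create episodes in continuing tabular problems.

Among model-free methods, Guo et al. (2025) develop Bayesian inference for $Q^*$ from the Bellman optimality equations. Dann et al. (2021) and Agarwal and Zhang (2022) prove guarantees for optimistically tilted posteriors under completeness and further structural conditions. Agarwal and Zhang switch to a second independent sample in mid-episode to explore large action sets. This is the closest precedent for the role that redrawing plays here.

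When only $Q^*$ is assumed linear in $d$ features, Wen and Van Roy (2013) learn fully deterministic systems with at most $d$ suboptimal episodes. With noise, Weisz et al. (2021) prove a lower bound exponential in $\min\{d,H\}$, and an upper bound of $\tilde O(H^5d^{H+1}/\epsilon^2)$ simulator queries. Our trees of nearly orthogonal features with multiplied coefficients come from their construction. Their parameter lies in a finite set, and Lemma 2 below obtains exact indistinguishability under a Gaussian prior. We also use the exchange of the true and sampled actions from Russo and Van Roy (2014). That posterior sampling can neglect informative actions was shown by Russo and Van Roy (2018).

We know of no published regret bound for unmodified posterior sampling that assumes only a kernel model for $Q^*$.

## 3 Theoretical Analysis

We first define the schedules, then prove the upper bound, and then the lower bound. The letters $c,C$ denote positive absolute constants.

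### 3.1 The GP hypothesis and redraw schedules

An MDP $M^*$ is drawn from a known prior and played for $K\ge2$ undiscounted episodes of length $H\ge2$. States include the step index, and each state has a finite ordered set of actions. Let $\mathcal X$ be the set of state-action pairs. Spaces are standard Borel and processes are separable. Given $M^*$, the past and the next state, the reward noise is centered and 1-sub-Gaussian.

For $q:\mathcal X\to\mathbb R$, put $V_q(s)=\max_a q(s,a)$, with $V_q=0$ after step $H$. Let $a_q(s)$ be the first maximizer. Write $Q$ for the optimal action-value function of $M^*$, and $x_{kh}=(s_{kh},a_{kh})$ for the pair at step $h$ of episode $k$. By the Bellman equation,
$$
\mathrm{BayesRegret}=\mathbb E\sum_k\Big[V_Q(s_{k1})-\sum_h r_{kh}\Big]=\mathbb E\sum_{k,h}\big[V_Q(s_{kh})-Q(x_{kh})\big].\tag{1}
$$

The *GP hypothesis* is that $Q$ is a GP with known bounded mean $\mu$ and kernel $\kappa$, where $\kappa(x,x)\le1$. Nothing else is assumed about the law of $M^*$. Let $\psi(x)=\kappa(x,\cdot)$ be the feature map into the reproducing kernel Hilbert space, whose norm is $\|\cdot\|_\kappa$. Define the information gain $\gamma$ and the constant $\Gamma$ by
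$$
\gamma=\sup_{x_1,\dots,x_K}\tfrac12\log\det\big(I+[\kappa(x_i,x_j)]\big),\qquad \Gamma=8\gamma+2 .
$$

Two numbers $R\ge1$ and $B$ describe the size of $Q$. Let $\mathcal C$ be the set of functions $q$ with $\|q\|_\infty\le R$ that can be written as
$$
q=\mu+f+\varepsilon,\qquad \|f\|_\kappa^2\le B,\qquad\|\varepsilon\|_\infty^2\le B/K .
$$
We choose $R$ and $B$ so that
$$
\mathbb E\|Q\|_\infty^2\le R^2,\qquad \mathbb P(Q\in\mathcal C)\ge1-1/K.\tag{2}
$$
Appendix A gives explicit values. For a kernel of rank $d$, both $B$ and $\gamma$ are $O(d\log K)$. For the squared exponential kernel on a fixed bounded Euclidean domain, $R$, $B$ and $\gamma$ are polylogarithmic in $K$.

A *schedule* is a vector $\alpha\in[0,1]^H$ with $\alpha_1=1$. Let $\mathcal F_{kh}$ contain everything the agent has observed or generated up to and including $s_{kh}$.

> **Posterior sampling with schedule $\alpha$.** At step $h$ of episode $k$:
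> 1. Draw a candidate from $\mathbb P(Q\in\cdot\mid\mathcal F_{kh})$.
> 2. Toss an independent coin. With probability $\alpha_h$ let $\tilde Q_{kh}$ be the candidate. Otherwise let $\tilde Q_{kh}=\tilde Q_{k,h-1}$.
> 3. Play the greedy action of $\tilde Q_{kh}$ at $s_{kh}$.

The posterior here is the exact one, which is generally not Gaussian. The usual episodic algorithm has $\alpha=(1,0,\dots,0)$. The product
$$\rho=\alpha_2\cdots\alpha_H$$
is the probability that an episode uses a new sample at every step.

### 3.2 Upper bound on BayesRegret

**Theorem 1.** *Assume the GP hypothesis and (2), and put $b=B+4\gamma+4\log(KH)$. Every schedule with $\rho>0$ satisfies*
$$
\mathrm{BayesRegret}\le 30\,HR\,\Gamma K\Big(\frac{b}{\rho K}\Big)^{1/H}.
$$

*Proof.* We bound the difference between two functions that both fit the data by a product with one factor per step. The factor for step $h$ will have its mean controlled by $1/\alpha_h$.

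Define
$$
\Lambda_{kh}=I+\sum_{i<k}\psi(x_{ih})\otimes\psi(x_{ih}),\qquad w_{kh}(x)=\|\psi(x)\|_{\Lambda_{kh}^{-1}}+K^{-1/2}.
$$
The widths $w_{kh}$ are nonincreasing in $k$. We have $\det\Lambda_{k+1,h}=\det\Lambda_{kh}\,(1+\|\psi(x_{kh})\|^2_{\Lambda_{kh}^{-1}})$, and $y\le2\log(1+y)$ on $[0,1]$. Hence, on every trajectory,
$$
\sum_k w_{kh}^2(x_{kh})\le\Gamma .\tag{3}
$$

For a function $q$, define its temporal differences and the total squared width of its greedy actions:
$$
\xi_{ih}(q)=r_{ih}+V_q(s_{i,h+1})-q(x_{ih}),\qquad S_{kh}(q)=\sum_{i<k}w_{ih}^2\big(s_{ih},a_q(s_{ih})\big).
$$
Put $\beta=R^2b$. Call $q$ *plausible at $k$* if $q\in\mathcal C$ and
$$
\Big\|\sum_{i<k}\xi_{ih}(q)\psi(x_{ih})\Big\|^2_{\Lambda_{kh}^{-1}}\le\beta\quad\text{for all }h .
$$

We use the self-normalized inequality (Abbasi-Yadkori et al., 2011; see Abbasi-Yadkori, 2012, for Hilbert spaces). Let the vectors $\psi_i$ be predictable, let the $\xi_i$ be conditionally centered and $\varsigma$-sub-Gaussian, and put $\Lambda=I+\sum_i\psi_i\otimes\psi_i$. Then, with probability at least $1-\delta$,
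$$
\Big\|\sum_i\xi_i\psi_i\Big\|_{\Lambda^{-1}}^2\le\varsigma^2\big(\log\det\Lambda+2\log(1/\delta)\big).
$$
Given $M^*$ with $Q\in\mathcal C$, this applies to $\xi_{ih}(Q)$ with $\varsigma^2=1+R^2\le2R^2$. Take $\delta=1/(KH)$, sum over $h$, and use (2). For every $k$,
$$
\mathbb P(Q\text{ is not plausible at }k)\le2/K.\tag{4}
$$

**Lemma 1 (Two plausible functions).** *Let $q,q'$ be plausible at $k$, and put $U_j=2\big(1+S_{kj}(q)+S_{kj}(q')\big)$. For all $h$ and $x$,*
$$
(q-q')^2(x)\le36\beta\,w_{kh}^2(x)\prod_{j=h+1}^{H}U_j .
$$

*Proof of Lemma 1.* Write $q-q'=f+\varepsilon$ with $\|f\|_\kappa\le2\sqrt B$ and $\|\varepsilon\|_\infty\le2\sqrt{B/K}$. Put
$$
\Delta_{ih}=(V_q-V_{q'})(s_{i,h+1}),\qquad A_h=6\sqrt\beta+\Big(\sum_{i<k}\Delta_{ih}^2\Big)^{1/2}.
$$
The definition of $\xi$ gives $f(x_{ih})=\Delta_{ih}+\xi_{ih}(q')-\xi_{ih}(q)-\varepsilon(x_{ih})$. Substitute this into
$$\Lambda_{kh}f=f+\sum_{i<k}f(x_{ih})\psi(x_{ih})$$
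and take $\Lambda_{kh}^{-1}$-norms. Every real vector $y$ satisfies $\|\sum_{i<k}y_i\psi(x_{ih})\|_{\Lambda_{kh}^{-1}}\le\|y\|_2$. Therefore
$$
\|f\|_{\Lambda_{kh}}\le2\sqrt B+\Big(\sum_{i<k}\Delta_{ih}^2\Big)^{1/2}+2\sqrt\beta+2\sqrt B\le A_h .
$$
By Cauchy–Schwarz and the bound on $\varepsilon$,
$$
|q-q'|(x)\le A_h\,w_{kh}(x)\quad\text{for all }x.\tag{5}
$$

At any state, $|V_q-V_{q'}|$ is at most the larger of the values of $|q-q'|$ at the two greedy actions. For $h<H$, apply (5) at step $h+1$ and use $w_{k,h+1}\le w_{i,h+1}$. This gives
$$
\sum_{i<k}\Delta_{ih}^2\le A_{h+1}^2\big(S_{k,h+1}(q)+S_{k,h+1}(q')\big).
$$
Since $6\sqrt\beta\le A_{h+1}$, we get $A_h^2\le A_{h+1}^2U_{h+1}$. Finally $A_H^2=36\beta$. $\square$

We next record two properties of the algorithm. Let $x^*_{kh}=(s_{kh},a_Q(s_{kh}))$. Given $\mathcal F_{kh}$, the candidate has the law of $Q$, and it is accepted with probability $\alpha_h$. Thus $\mathbb E\,w_{kh}^2(x_{kh})\ge\alpha_h\,\mathbb E\,w_{kh}^2(x_{kh}^*)$, and (3) gives
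$$
\sum_k\mathbb E\,w_{kh}^2(x^*_{kh})\le\Gamma/\alpha_h .\tag{6}
$$

Second, $\tilde Q_{kh}$ and $Q$ have the same joint law with the first $k-1$ episodes. Indeed, this is true of each candidate drawn in episode $k$. Whether candidate $j$ is in use at step $h$ depends only on the coins at steps $j,\dots,h$. These coins are independent of that candidate and the earlier episodes.

Fix $k,h$ and define $U_j$ using $q=Q$ and $q'=\tilde Q_{kh}$. Plausibility at $k$ and $S_{kj}$ depend on the data only through the first $k-1$ episodes. So (4) shows that both functions are plausible on an event $\Omega_{kh}$ of probability at least $1-4/K$. Also, by (6),
$$
\mathbb E\,U_j\le2+4\Gamma/\alpha_j\le5\Gamma/\alpha_j .
$$

Let $\delta_{kh}=V_Q(s_{kh})-Q(x_{kh})$ and $W_{kh}=w_{kh}^2(x_{kh}^*)+w_{kh}^2(x_{kh})$. Since the action is greedy for $\tilde Q_{kh}$,
$$
0\le\delta_{kh}\le(Q-\tilde Q_{kh})(x^*_{kh})+(\tilde Q_{kh}-Q)(x_{kh}).
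$$
On $\Omega_{kh}$, Lemma 1 gives $\delta_{kh}^2\le72\beta W_{kh}\prod_{j>h}U_j$, and we also have $\delta_{kh}\le2R$. Writing $\delta_{kh}=\delta_{kh}^{1-2/H}(\delta_{kh}^2)^{1/H}$, we obtain
$$
\delta_{kh}\le2R\Big(18\,b\,W_{kh}\prod_{j>h}U_j\Big)^{1/H}\quad\text{on }\Omega_{kh}.
$$

There are at most $H$ random factors. Hölder's inequality therefore lets us replace each by its mean, whatever their dependence. By (3) and (6), $\sum_k\mathbb E W_{kh}\le2\Gamma/\alpha_h$. Summing over $k$ and using concavity,
$$
\sum_k\mathbb E[\delta_{kh}\mathbf 1_{\Omega_{kh}}]\le2RK^{1-1/H}\Big(18b\,\frac{2\Gamma}{\alpha_h}\prod_{j>h}\frac{5\Gamma}{\alpha_j}\Big)^{1/H}\le10R\,\Gamma K\Big(\frac{7.2\,b}{\rho K}\Big)^{1/H}.
$$
Off $\Omega_{kh}$ we use $\delta_{kh}\le2\|Q\|_\infty$ and Cauchy–Schwarz:
$$
\sum_k\mathbb E[\delta_{kh}\mathbf 1_{\Omega_{kh}^c}]\le4R\sqrt K\le2R\,\Gamma K\Big(\frac b{\rho K}\Big)^{1/H}.
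$$
Since $10\sqrt{7.2}+2<30$, summing over $h$ in (1) finishes the proof. $\square$

For the squared exponential kernel, redrawing at every step gives regret $\tilde O(HK^{1-1/H})$. For a kernel of rank $d$ it gives $\tilde O(HR\,d^{1+1/H}K^{1-1/H})$. With $H$ fixed and $R=\tilde O(1)$, the average regret falls below any constant after $\tilde O(d^{H+1})$ episodes. This is the power of $d$ that Weisz et al. (2021) obtain with a simulator.

### 3.3 Lower bound for every schedule

**Theorem 2.** *Let $H,K\ge2$, $\rho\in[0,1]$ and $d\ge C\log^3(KH)$. There is a prior on finite MDPs with known deterministic transitions and noiseless rewards that satisfies the GP hypothesis, with kernel rank at most $d$ and $R\le C\sqrt{\log(KH)}$, under which every schedule with product $\rho$ has*
$$
\mathrm{BayesRegret}\ge\frac{c\,K}{\log^{9/2}(KH)}\min\Big\{1,\frac{d}{(\rho K)^{1/H}}\Big\}.
$$
*The minimum equals 1 when $\rho=0$. The bound also holds if, at steps $h\ge2$, the probability of redrawing is any $\mathcal F_{kh}$-measurable quantity that is at most $\alpha_h$.*

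*Proof.* We map a typical parameter to many alternatives. Each has a different optimal action, yet produces exactly the same observed rewards.

**Lemma 2 (Folding a Gaussian).** *Let $\tau>0$ and $\nu=e^{-\tau^2/2}$ satisfy $N\nu\le1/250$, and let $t\in[\tau,\tau+1/\tau]$. Let $u_1,\dots,u_N$ be unit vectors with*
$$\lambda_{ij}:=(1+\tau^2)\langle u_i,u_j\rangle\in[0,\tfrac12]\qquad(i\ne j).$$
*Define*
$$
g_j(\theta)=\langle u_j,\theta\rangle-t,\qquad T_jz=z-(1+\tau^{-2})g_j(z)u_j,
$$
$$
G_j=\{z:\ |\langle u_j,z\rangle|\le1\text{ and }g_i(z)<-3/\tau\text{ for all }i\}.
$$
*For $z\sim\mathcal N(0,I)$ the following hold.*

*(a) $\mathbb P(z\in G_j)\ge0.6$.*

*(b) If $z\in G_j$, $\theta=T_jz$ and $i\ne j$, then*
$$
\frac1{2\tau}\le g_j(\theta)\le\frac2\tau,\qquad g_i(\theta)-\lambda_{ij}g_j(\theta)=g_i(z),\qquad g_i(\theta)<-\frac2\tau .
$$

*(c) Every measurable $F\ge0$ satisfies $\mathbb EF(z)\ge e^{-5}\nu\tau^{-2}\sum_j\mathbb E[\mathbf 1_{G_j}(z)F(T_jz)]$.*

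*Proof of Lemma 2.* The assumptions force $\tau>3$.

(a) We have $\mathbb P(g_i(z)\ge-3/\tau)\le e^{-(\tau-3/\tau)^2/2}\le e^3\nu$. So $\mathbb P(z\in G_j)\ge0.682-e^3/250\ge0.6$.

(b) Direct calculation gives $g_j(\theta)=-g_j(z)/\tau^2=(t-\langle u_j,z\rangle)/\tau^2$, which lies in the stated interval. Hence $\theta=z+(1+\tau^2)g_j(\theta)u_j$, and this gives the identity. It follows that $g_i(\theta)<-3/\tau+1/\tau$.

(c) By (b), $g_j$ is the only positive function among the $g_i$ on $T_jG_j$. These sets are therefore disjoint. The affine map $T_j$ has absolute Jacobian $\tau^{-2}$ and changes only the coordinate along $u_j$. On $G_j$ the new coordinate lies in $[0,\tau+3/\tau]$. So the Gaussian density at $T_jz$ is at least $e^{-(\tau+3/\tau)^2/2}\ge e^{-5}\nu$ times the density at $z$. Changing variables on each set proves the claim. $\square$

Suitable vectors exist in low dimension. Let $\epsilon=1/(2+2\tau^2)$. Hoeffding's inequality for random sign vectors gives $L$ unit vectors $v_i$ in dimension $\lceil16\epsilon^{-2}\log L\rceil$ with $|\langle v_i,v_j\rangle|\le\epsilon/2$ for $i\neq j$. The unit vectors $u_i=(\sqrt{\epsilon/2},\sqrt{1-\epsilon/2}\,v_i)$ then have $0<\lambda_{ij}<1/2$. We call such a family a *block*. Its dimension is $n=O(\tau^4\log L)$.

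**Parameters.** Set
$$
p=\tfrac1{250}\min\{1,(\rho K)^{-1/H}\},\qquad L=10KH,\qquad\nu=p/L,\qquad t=\tau=\sqrt{2\log(1/\nu)} .
$$
Since $p\ge K^{-1/2}/250$, we have $\tau^2=O(\log(KH))$ and $n=O(\log^3(KH))$, so $n\le d$. Place
$$m=\min\{\lfloor d/n\rfloor,\lfloor1/(250p)\rfloor\}\ge1$$
blocks of size $L$ in orthogonal subspaces of $\mathbb R^d$. Lemma 2 applies with $N=mL$.

**The MDP.** Let $\theta\sim\mathcal N(0,I_d)$. At every state the first action is *stop*, with $Q$-value 0.

The main states are the sequences of fewer than $H$ distinct indices from one block. The empty sequence is the root. An action appends an unused index, from any block at the root and from the current block afterwards. The action that produces $(i_1,\dots,i_h)$ has value
$$
\ell\,g_{i_h}(\theta),\qquad\text{where }\ \ell=\lambda_{i_1i_2}\cdots\lambda_{i_{h-1}i_h}.
$$

Stopping at the root leads to a state $s^\dagger$. Besides stop, this state has a *pair action* of value $(g_i(\theta)+g_j(\theta))/2$ for each $i\ne j$. Pair actions and all other stops lead to idle states, where only stop is available.

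The reward of a pair $x$ with successor $s'$ is $Q(x)-V_Q(s')$. By backward induction, $Q$ is the optimal action-value function. It is affine in $\theta$ with variance at most 1. The bound on $R$ follows from $\|Q\|_\infty\le\tau+\max_j|\langle u_j,\theta\rangle|$.

**Hidden indices.** Fix versions of the posterior distributions. A run is then a function of the parameter and of the agent's random seed $\omega$. Consider the run with parameter $z\sim\mathcal N(0,I_d)$. Call $j$ *hidden* if:

1. $z\in G_j$;
2. no $g_i$ is positive at the first sample;
3. no episode completes a sequence of length $H$ in the block of $j$;
4. the index $j$ is never played.

Condition 1 has probability at least $0.6$. Condition 2 fails with probability at most $N\nu\le0.004$.

Suppose both hold. The first action is stop, and its reward is $-V_Q(s^\dagger)=0$. This reward equals 0 exactly on the set
$$\mathcal E=\{\theta:\ g_i(\theta)+g_l(\theta)\le0\text{ for all }i\ne l\}.$$
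Almost surely, then, every sample in the run lies in $\mathcal E$. So no pair action is played, and each sample has at most one positive $g_i$. An index $i$ is played only if $g_i$ is positive at the current sample. A violation of condition 3 therefore needs an episode with a new sample at all $H$ steps, each having a positive $g_i$ in the block of $j$.

Let $\pi_{kh}$ be the posterior probability that some $g_i$ in this block is positive. It is a nonnegative martingale with mean at most $L\nu=p$. By the maximal inequality, it ever exceeds $10p$ with probability at most $0.1$. When $\pi_{kh}\le10p$, the conditional probability of drawing and accepting such a sample is at most $10p\,\alpha_h$. Hence conditions 1 and 2 hold and condition 3 fails with probability at most
$$
0.1+K\rho(10p)^H\le0.1+25^{-H}\le0.102 .
$$
At most $KH\le N/10$ indices are ever played. Therefore
$$
\sum_j\mathbb P(j\text{ is hidden})\ge(0.6-0.004-0.102-0.1)N\ge N/3.\tag{7}
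$$

**Comparison of runs.** Suppose $j$ is hidden and put $\theta=T_jz$. We claim that the runs $(z,\omega)$ and $(\theta,\omega)$ coincide. By induction on time, it suffices to compare the rewards of the actions played in the first run.

All stops pay 0 under both parameters, because $\theta\in\mathcal E$ by Lemma 2(b). Now consider an action producing $(i_1,\dots,i_h)$, which does not contain $j$.

- Under $z$ all $g_i$ are negative. The next state has value 0, and the reward is $\ell g_{i_h}(z)$.
- Under $\theta$ the next state has value $\ell\lambda_{i_hj}g_j(\theta)$. Indeed, if the sequence is in the block of $j$, then $h<H$ and appending $j$ is optimal. Otherwise the value is 0 and $\lambda_{i_hj}=0$. By Lemma 2(b), the reward is again $\ell g_{i_h}(z)$.

This proves the claim. Under $\theta$ the agent never plays $j$ at the root, so it loses at least $g_j(\theta)\ge1/(2\tau)$ in each episode. Apply Lemma 2(c), with $F$ the expected regret given the parameter. By (7),
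$$
\mathrm{BayesRegret}\ge\frac{e^{-5}\nu}{\tau^2}\cdot\frac K{2\tau}\cdot\frac N3=\frac{e^{-5}\,mp\,K}{6\tau^3}.
$$
Finally $mp\ge\frac1{500n}\min\{1,d(\rho K)^{-1/H}\}$ and $n\tau^3=O(\log^{9/2}(KH))$. $\square$

Only the reward for stopping at the root needs to be noiseless. Independent noise on the other rewards can be included in $\omega$.

Now take $d=\lceil C\log^3(KH)\rceil$, and note that (1) is always at most $2HRK$. Over GP priors with $R,B,\gamma\le C\log^4(KH)$, Theorems 1 and 2 show that the worst-case regret of a schedule is
$$
K\min\{1,(\rho K)^{-1/H}\}
$$
up to a factor $H\operatorname{polylog}(KH)$. It depends on the schedule only through $\rho K$, the expected number of fully redrawn episodes. Of the $2^{H-1}$ deterministic schedules, all except $(1,\dots,1)$ have nearly linear regret. Taking $\rho=1$ in Theorem 2 shows that no adaptive rule improves the exponent $1-1/H$.

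## 4 Consequences for GPPSTD

### 4.1 One value function per episode

GPPSTD samples from the Gaussian posterior of the GPTD model (Engel et al., 2005), which differs from the exact posterior. The next result does not depend on that choice. Call an agent *committed* if, in every episode, all its actions are greedy for a single function in the support of the prior. The function may be chosen from the observed data by any rule.

**Theorem 3.** *For every $K\ge2$ there is a finite problem with $H=2$, known deterministic transitions, $\mathcal N(0,1)$ reward noise and a centered GP prior of rank $O(\log^3K)$, on which every committed agent has*
$$\mathrm{BayesRegret}\ge cK/\log^3K.$$
*On the same problem, redrawing at every step gives $\mathrm{BayesRegret}\le C\sqrt K\log^{13/2}K$.*

*Proof.* Take one block of $N=4K$ vectors, with $\nu=e^{-\tau^2/2}=1/(250N)$. Let $(\theta_0,\theta)$ be standard Gaussian and put $g_i=\langle u_i,\theta\rangle-\tau\theta_0$. Every state has a first action stop, of value 0. At the root, stop leads to an idle state and action $i$ leads to state $s_i$. Set
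$$
Q(\text{root},i)=\frac{g_i}{3\tau},\qquad Q(s_i,j)=\frac{2\lambda_{ij}g_j-g_i}{3\tau}\quad(j\ne i).
$$
Mean rewards are again $Q(x)-V_Q(s')$. The process $Q$ is centered and has variance at most 1. We may take $R=O(\sqrt{\log K})$ and $b,\Gamma=O(\log^4K)$, so Theorem 1 gives the upper bound.

Suppose a parameter makes $i$ greedy at the root. Then $g_i\ge\max\{0,g_j\}$ for all $j$. Since $0\le2\lambda_{ij}\le1$, stop is greedy at $s_i$ for that parameter. Thus a committed agent always stops at the second step.

Condition on a value $\theta_0\in[1,1+\tau^{-2}]$. This interval has probability at least $c/\tau^2$, and Lemma 2 applies with $t=\tau\theta_0$. If $z\in G_j$ and $\theta=T_jz$, then $j$ is optimal at $s_i$ for every $i\ne j$. The mean reward of root action $i$ is therefore
$$
\frac{g_i(\theta)-\big(2\lambda_{ij}g_j(\theta)-g_i(\theta)\big)}{3\tau}=\frac{2g_i(z)}{3\tau},
$$
which does not depend on $j$.

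Run the agent in a reference environment with these root rewards, zero mean rewards for stop, and $z\sim\mathcal N(0,I)$. It plays at most $K$ indices, so
$$
\sum_j\mathbb P(z\in G_j\text{ and }j\text{ is never played})\ge0.6N-K\ge N/3 .
$$
On the $j$-th event, the run under $T_jz$ with the same seed and noise is identical to the reference run. It loses at least $1/(6\tau^2)$ per episode. By Lemma 2(c), the conditional regret is at least
$$
\frac{e^{-5}\nu}{\tau^2}\cdot\frac K{6\tau^2}\cdot\frac N3\ge\frac{cK}{\tau^4}.
$$
Averaging over $\theta_0$ gives $cK/\tau^6$, and $\tau^2=O(\log K)$. $\square$

Theorem 3 covers exact episodic sampling, sampling with an inflated covariance, and following the most optimistic parameter in a confidence set. It also covers GPPSTD with one GPTD function drawn per episode, which means that each draw is conditioned on all values sampled earlier in the episode. The recursion displayed by Fan et al. (2018) conditions only on executed pairs, and we make no claim about that variant.

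Fan et al. state a $\tilde O(\sqrt{HT})$ bound, with $T=KH$, for deterministic transitions and jointly normal state values. Theorem 3 shows that no such bound holds for one draw per episode when the hypothesis is placed on action values, as it is in their algorithm.

### 4.2 Pretraining

Theorem 1 remains valid after pretraining on demonstrations of any quality, provided the posterior accounts for how they were produced. One includes them in $\mathcal F_{11}$, and the proof is unchanged.

Demonstrations from other committed learners do not repair a committed agent. Suppose $K$ such episodes come first, produced with no knowledge beyond the prior and the observed data. Apply the construction of Theorem 3 with $2K$ episodes. The loss in its proof occurs in every episode, so the last $K$ episodes still have regret $\Omega(K/\log^3K)$.

## 5 Conclusions

Under a GP hypothesis on action values, the worst-case regret of posterior sampling is governed by the number of episodes that use a new sample at every step. A redraw tries the action favored by one hypothesis at a state reached by another. Without further structure, such pairs may be the only useful source of information.

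Our bounds match in $K$ and $\rho$, and leave a factor $d^{1/H}$ in the dependence on the rank. The lower bounds use finite-rank kernels constructed for the given $K$, and they concern redraw schedules and committed agents, not all algorithms. The upper bound assumes exact posterior draws. Whether it extends to the cheaper GPTD posterior remains open.

## Appendix A: The constants $R$ and $B$

**Finite rank.** If $\kappa$ has rank $d$, then $Q=\mu+f$ with $\|f\|_\kappa^2\sim\chi_d^2$. So we may take $B=C(d+\log K)$, and $\gamma\le\frac d2\log(1+K)$. We may take $R=\|\mu\|_\infty+C\sqrt{d+\log K}$, or the value below if it is smaller.

**General kernels.** Suppose that for some $D\ge1$ and every $\epsilon\in(0,1]$, the set $\mathcal X$ is covered by $(2/\epsilon)^D$ balls of radius $\epsilon$ in the metric $\|\psi(x)-\psi(y)\|_\kappa$. Then (2) holds with
$$
R=\|\mu\|_\infty+C\sqrt{D+\log K},\qquad B=C\,\Gamma D\log K .
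$$

To see this, let $Y$ be a centered GP with variance at most $\sigma^2\le1$ and increments dominated by this metric. Dudley's entropy bound gives $\mathbb E\|Y\|_\infty\le C\sigma\sqrt{D\log(2/\sigma)}$. The Borell–TIS inequality gives $\mathbb P(\|Y\|_\infty>\mathbb E\|Y\|_\infty+\sigma y)\le e^{-y^2/2}$. Taking $Y=Q-\mu$ and $\sigma=1$ gives the moment bound in (2), and $\|Q\|_\infty\le R$ outside an event of probability $1/(3K)$.

Next, observe $Q$ with independent $\mathcal N(0,1)$ noise at $K$ deterministic points. Choose each point to have at least half the supremum of the current posterior variance. Let $f$ be the final posterior mean of $Q-\mu$, and put $\varepsilon=Q-\mu-f$.

The variances at the chosen points sum to at most $4\gamma$, so $\varepsilon$ has variance at most $\sigma^2=\min\{1,\Gamma/K\}$. Its increments are dominated by those of $Q$. The two inequalities above give $K\|\varepsilon\|_\infty^2\le C\,\Gamma D\log K$ outside an event of probability $1/(3K)$.

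Finally, let $\zeta_i$ be the eigenvalues of the Gram matrix of the chosen points. Then $\|f\|_\kappa^2$ is a sum of independent $\chi_1^2$ variables with weights $\zeta_i/(1+\zeta_i)\le1$, and these weights total at most $2\gamma$. Hence $\mathbb E e^{\|f\|_\kappa^2/4}\le e^\gamma$. So $\|f\|_\kappa^2\le4\gamma+4\log(3K)$ outside an event of probability $1/(3K)$. A union bound proves (2).

For finite $\mathcal X$ we may take $D=\log_2(2|\mathcal X|)$. For the squared exponential kernel on a fixed bounded subset of $\mathbb R^r$, $D$ is constant and $\gamma=O(\log^{r+1}K)$ (Srinivas et al., 2012).
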